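# CAUSAL DEPTH SETS THE PRICE OF UNPERTURBED CELLULAR PROGRAMS IN PERTURBATION PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent causal models aim to predict combined gene perturbations from single ones, although the few programs that respond are hidden among many that do not. We determine the statistical cost of this background. Consider an anchored weight-variant Gaussian model with $D$ latent programs, an unknown injective ReLU decoder, a known control distribution, effects of size $\varepsilon$, and $n$ cells per single perturbation. We prove that the minimax squared error for a mean readout under the unseen combination has exact order
$$\sum_{l=1}^{L}\min\{\varepsilon^{2l},\,D^{l-1}/n^{l}\},$$
where $L\in\{2h-1,2h\}$ is an explicit invariant of the causal graph and $h$ is its depth. Consistent prediction therefore begins at $n\asymp D^{1-1/L}$, before the responsive programs can be located. When paired cells identify the background, only the first two terms remain, and the threshold falls to $\sqrt D$ for every graph. Both rates are attained by a signed reweighting of control cells. In contrast, any method that answers all readouts with one fitted member of the model class needs $n\gtrsim D/\varepsilon^2$ in the worst case.

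## 1 INTRODUCTION

Gene combinations are too numerous to test exhaustively, so a main goal of single-cell screens is to predict combinations from their components (Norman et al., 2019). Latent causal models suggest how: perturbations change separate mechanisms, and a combination applies these changes together. Yet deep predictors often lose to the baseline that simply adds the single effects (Ahlmann-Eltze et al., 2025).

The cDAG-VAE paper (Anonymous, n.d.), cited below as [S], attributes the difficulty to a large block of unperturbed programs. It models this block explicitly and proposes to identify it from pairs of cells that share it. Its thesis is that this identification enables accurate prediction.

**Related works.** Extrapolation guarantees usually follow from identifying the latent representation at the population level (Zhang et al., 2023; von Kügelgen et al., 2025). Finite-sample results concern recovery of the representation and graph under linear mixing (Acartürk et al., 2024; Lee et al., 2026). We know of no matching upper and lower bounds for predicting a combination when the latent variables cannot be recovered. App. A discusses further work and the origin of our techniques.

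**Motivations.** Two questions raised by [S] lie beyond identifiability theory. How much does identifying the background improve prediction? And, as its App. C.7 asks, does the additive baseline keep its advantage when no combination has been observed? With tens to thousands of cells per perturbation, both are questions about sample size.

**Contributions.** *A Minimax Formulation (§ 2).* We pose the prediction problem in the latent model of [S]. *Exact Rates (§ 3).* We determine the risk up to constants, for every causal graph, with and without identification of the background. *An Optimal Predictor (§ 4).* The unpaired rate is attained without estimating any latent program. *Limits of Other Routes (§ 5).* We show that fitted models need many more cells, and that some restriction on the decoder is necessary.

## 2 PROBLEM SETUP: PREDICTION UNDER A DOMINANT BACKGROUND

### 2.1 LATENT CAUSAL GENERATIVE MODELING

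The latent state is $\mathbf z=(\mathbf z_\iota,\mathbf z_\nu)\in\mathbb R^D$, with $D=d_\iota+d_\nu$.

- The *background* $\mathbf z_\iota$ is never perturbed, and $d_\iota$ may be arbitrarily large.
- The *responsive block* $\mathbf z_\nu$ has fixed dimension $d_\nu$.

As in [S] and Liu et al. (2026), the weights into $\mathbf z_\nu$ vanish under control. After standardization, control cells therefore have $\mathbf z=\boldsymbol\xi\sim\mathcal N(0,I_D)$.

There are $k\ge2$ perturbations, with distinct responsive targets $z_1,\dots,z_k$ and a directed acyclic graph $\mathcal G$ on these targets. Perturbation $j$ replaces the equation $z_j:=\xi_j$ by
$$z_j:=\alpha_j+\boldsymbol\lambda_j^\top\mathbf z+(1+\beta_j)\,\xi_j .\tag{1}$$
The vector $\boldsymbol\lambda_j$ is supported on the $\mathcal G$-parents of $j$ and on the non-target coordinates, which include the background. The expression profile is $\mathbf x=g(\mathbf z)$.

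Write $P_0$ for the control law of $\mathbf x$ and $P_j$ for its law under perturbation $j$. The *combination* $P_*$ applies all $k$ replacements.

### 2.2 THEORETICAL TARGET: MINIMAX RISK

A *readout* is a function $y(\mathbf x)$ with $\operatorname{Var}_{P_0}y\le1$, such as the standardized expression of a gene. We wish to predict $\psi=\mathbb E_{P_*}y$.

**Definition 2.1** (Minimax risk). The minimax risk is $\inf_{\hat\psi}\sup\mathbb E(\hat\psi-\psi)^2$. The supremum runs over readouts and over models satisfying the assumptions of § 3.1. The predictor sees the data of § 3.2 and knows $y$, $\mathcal G$, the dimensions and the effect bound $\varepsilon$.

**Definition 2.2** (Trek length). Let $h$ be the number of nodes on a longest directed path in $\mathcal G$. Put $L=2h$ if two longest paths start at different nodes, and $L=2h-1$ otherwise.

Targets with no edges among them have $L=2$. A double perturbation with $1\to2$ has $L=3$, and a chain has $L=2k-1$.

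## 3 THEORY: THE PRICE OF THE BACKGROUND

### 3.1 STRUCTURAL ASSUMPTIONS ON THE GENERATIVE MODEL

Throughout, $\varepsilon_0>0$ is a sufficiently small constant. It and all constants in $\lesssim$ and $\asymp$ depend only on $d_\nu$.

**Assumption 3.1** (Effect size). *For all $j$, $\alpha_j^2+\|\boldsymbol\lambda_j\|^2+\beta_j^2\le\varepsilon^2$, where $0<\varepsilon\le\varepsilon_0$.*

**Assumption 3.2** (Decoder). *The unknown map $g$ is continuous, injective, and affine on each of finitely many polyhedra covering $\mathbb R^D$.*

This covers injective ReLU networks of any size. It replaces the diffeomorphism assumption of [S], under which the additive baseline cannot be improved in order (Prop. 5.2).

### 3.2 SAMPLING AND PAIRING PROTOCOLS

**Assumption 3.3** (Unpaired screen). *We know $P_0$ and observe $n$ independent cells from each of $P_1,\dots,P_k$.*

Knowing $P_0$ idealizes the abundance of control cells. Denote the resulting risk by $\mathcal R_{\rm unp}$.

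**Assumption 3.4** (Paired screen, as in [S]). *In addition, each perturbed cell has a control partner with the same $\mathbf z_\iota$ and an independently drawn $\mathbf z_\nu$.*

Denote this risk by $\mathcal R_{\rm pair}$. Let $\mathcal R_{\rm dec}$ be the risk when $g$ itself is also revealed.

### 3.3 MINIMAX RESULTS

Put $\rho_l=\min\{\varepsilon^{2l},\,D^{l-1}/n^l\}$.

**Theorem 3.1** (Unidentified background). *For every $\mathcal G$, all $n,d_\iota\ge1$ and all $\varepsilon\le\varepsilon_0$,*
$$\mathcal R_{\rm unp}\asymp\rho_1+\rho_2+\dots+\rho_L .$$
*The lower bound holds even when $g$ has one hidden layer and $y$ is a single gene.*

**Theorem 3.2** (Identified background). *In the same range,*
$$\mathcal R_{\rm pair}\asymp\mathcal R_{\rm dec}\asymp\rho_1+\rho_2 .$$
*The upper bound uses only $d_\nu$ control partners.*

*Proof.* The upper bounds are proved in App. B.3 and the lower bounds in App. B.4. ∎

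Even with exact single-perturbation means, the additive baseline
$$\psi_{\rm add}=\sum_j\mathbb E_{P_j}y-(k-1)\mathbb E_{P_0}y$$
has worst-case squared error of order $\varepsilon^4$ (App. B.5). The two theorems immediately give the following thresholds.

**Corollary 3.3** (Thresholds).

1. (Beating the additive baseline). *If $\varepsilon\to0$, then with or without pairs the risk is $o(\varepsilon^4)$ if and only if $n\gg\varepsilon^{-4}+\sqrt D\,\varepsilon^{-2}$.*
2. (Consistency). *If $\varepsilon$ is fixed and $D\to\infty$, then*
$$\mathcal R_{\rm unp}\to0\iff n\gg D^{1-1/L},\qquad \mathcal R_{\rm pair}\to0\iff n\gg\sqrt D .$$

Deep cascades also matter for double perturbations, because one gene may act on several programs.

**Corollary 3.4** (Several targets per perturbation). *Let the perturbations have disjoint nonempty target sets, with no edge inside any one set, and let each changed mechanism obey Asm. 3.1. Put $L=2h$ if two longest paths start at targets of different perturbations, and $L=2h-1$ otherwise. Then Cor. 3.3 still holds.*

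*Proof.* See App. B.5. ∎

For example, two perturbations that alternate along a chain of $h$ programs have threshold $D^{1-1/(2h-1)}$.

*Remark 1.* These results make the thesis of [S] exact. Identifying the background is as useful as knowing the entire decoder, and it removes all dependence on causal depth. It lowers the consistency threshold if and only if some target regulates another. It does not lower the threshold for beating the additive baseline with weak perturbations.

*Remark 2.* A combined effect passes through up to $L-1$ hidden programs. At each, one must match what one perturbation does to what another uses, among $D$ possible directions. Each match multiplies the variance by $D/n$. Locating a single program can require $n\gtrsim D/\varepsilon^2$ (App. B.5), so prediction precedes identification at every depth.

## 4 APPROACH: SIGNED REWEIGHTING OF CONTROL CELLS

The three lemmas of this section are proved in App. B.2.

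### 4.1 EMBEDDING THE CELLS

**Lemma 4.1** (a case of Kivva et al., 2022). *Two decoders that satisfy Asm. 3.2 and give the same $P_0$ differ by an orthogonal map of $\mathbb R^D$.*

Choose any decoder $\tilde g$ that reproduces $P_0$, and set $\mathbf w=\tilde g^{-1}(\mathbf x)$. Then $\mathbf w=O\mathbf z$ for an unknown orthogonal $O$, and $y$ is a known function of $\mathbf w$. Write
$$\mathbf w\sim\mathcal N(\mu_j,I+C_j)\ \text{ under }P_j,\qquad \mathbf w\sim\mathcal N(\mu,I+C)\ \text{ under }P_*,\qquad\Theta=(\mu,C).$$

### 4.2 COMPOSING PERTURBATIONS WITHOUT LOCATING THEM

A *word* of length $l\ge1$ is a sequence $j_1\dots j_l$ of perturbations in which neighbours differ.

**Lemma 4.2** (Trek expansion). *With both sums taken over words of length at most $L$,*
$$C=\sum C_{j_1}\cdots C_{j_l},\qquad \mu=\sum C_{j_1}\cdots C_{j_{l-1}}\mu_{j_l}.\tag{2}$$

Let $H_q$ be the $q$-th Hermite tensor and $A_q=\mathbb E_{P_0}[y\,H_q(\mathbf w)]$. For $\Theta^{i}=(\mu^{i},C^{i})$, define a linear functional by
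$$T_r(\Theta^1\otimes\dots\otimes\Theta^r)=\sum_{p+s=r}\frac{\langle A_{p+2s},\ \mu^1\otimes\dots\otimes\mu^p\otimes C^{p+1}\otimes\dots\otimes C^r\rangle}{p!\,s!\,2^s}.$$

**Lemma 4.3** (Dimension-free expansion). *The Hilbert–Schmidt norm of $T_r$ is at most $2^r$. If $\|\Theta\|<1/2$, then*
$$\psi=\mathbb E_{P_0}y+\sum_{r\ge1}T_r(\Theta^{\otimes r}).$$

### 4.3 THE PROPOSED PREDICTOR

Let $\rho=\rho_1+\dots+\rho_L$. If $n\varepsilon^2<1$, output $\mathbb E_{P_0}y$. Otherwise let $L_0$ be the largest $l\le L$ with $n\varepsilon^2\ge D^{1-1/l}$, and put $R=\lceil\log_2(1/\rho)\rceil$. For each $r\le R$:

1. Split each perturbation's cells into $r$ groups of $L$ batches, with batch size $\lfloor n/(rL)\rfloor$.
2. In group $i$, evaluate (2) over words of length at most $L_0$. For the $t$-th factor, use the sample mean, or the unbiased sample covariance minus $I$, of batch $t$. Call the result $\hat\Theta^{r,i}$.

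Output
$$\hat\psi=\mathbb E_{P_0}y+\sum_{r=1}^{R}T_r(\hat\Theta^{r,1}\otimes\dots\otimes\hat\Theta^{r,r}).\tag{3}$$
This has the form $\mathbb E_{P_0}[y\hat W]$, where the signed weight $\hat W$ does not depend on $y$. One weight function thus serves all readouts.

With pairs, $d_\nu$ differences between embedded partners almost surely span the responsive subspace. Let $\Pi$ be the projector onto it. If $n\varepsilon^2<\sqrt D$, use (3) unchanged. Otherwise take $\rho=\rho_1+\rho_2$ and $L_0=L$. Insert $I=\Pi+(I-\Pi)$ between neighbouring factors of each word, and discard every term that contains $I-\Pi$ more than once.

## 5 FINDINGS ON OTHER ROUTES TO PREDICTION

Call a method *model-based* if it selects one model satisfying § 3.1 with control law $P_0$, and then answers every readout by its mean under that model's combination.

**Proposition 5.1** (Fitted models). *There is $c>0$ such that, if $D\ge1/c$ and $n\le cD/\varepsilon^2$, every model-based method has worst-case squared error at least $\varepsilon^2/4$. This holds even with pairs and a known decoder.*

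This is the order of the error from predicting no effect at all. On the same instances, the empirical additive baseline has squared error $O(\varepsilon^4+1/n)$. The hard readout is not announced before fitting, but (3) does not need it announced either.

**Proposition 5.2** (Unrestricted smooth decoders). *If $g$ may be any diffeomorphism, the minimax risk is at least $\varepsilon^4$ for every $n$. This holds even with pairs and with $\mathbf z_\iota$ observed.*

*Proof.* Both propositions are proved in App. B.5. ∎

## 6 CONCLUSION

An unidentified background of dimension $D$ imposes a sample threshold $D^{1-1/L}$, set by causal depth. Identifying the background lowers it to $\sqrt D$, while a fitted model needs order $D$ cells.

The upper bounds require a known control law, small effects, linear Gaussian mechanisms and disjoint targets. The lower bounds persist in every larger model class and with fewer controls. We make no computational or empirical claim for (3). The optimal number of control cells remains open.

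# Appendices

## A RELATED WORK

**Latent causal models of perturbations.** The block structure and the pairing protocol come from [S]; see also Jiang et al. (2026). Buchholz et al. (2023) identify Gaussian latent models under nonlinear mixing when every node is perturbed. That likelihood ratios multiply across disjoint targets is well known (Bravo-Hermsdorff et al., 2023; Soiffer et al., 2026). Lemma 4.2 combines this fact with the multiple-scattering rearrangement of a Neumann series. It is a coordinate-free form of the trek rule of Wright (1934).

**Estimating functionals without estimating parameters.** The term $\rho_2$ is the classical rate for a quadratic functional (Collier et al., 2017). Kong and Valiant (2017; 2018) estimate polynomials of a covariance matrix from sublinear samples, with exponents of the same type as ours. Taylor expansion with sample splitting and Hilbert–Schmidt derivative bounds goes back to Ibragimov et al. (1986); see also Koltchinskii and Li (2023). Our additions are the reduction of every readout to a polynomial whose degree is set by the graph, and matching lower bounds at every degree.

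**Information contraction.** Deriving strong data processing from transport inequalities is an idea of Raginsky (2016) and Braverman et al. (2016). We iterate it through the posteriors along a causal cascade.

## B PROOFS AND TECHNICAL DETAILS

### B.1 NOTATION AND STANDARD FACTS

Write $m=n\varepsilon^2$. Unmarked norms are Euclidean or Frobenius. We use four standard facts.

- **(F1)** A standard Gaussian $p\times q$ matrix has operator norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-2e^{-t^2/2}$.
- **(F2)** Let $\pi\propto e^{\Lambda}$ on a compact connected Riemannian manifold with $\mathrm{Ric}-\mathrm{Hess}\,\Lambda\succeq\gamma>0$. Then $W_2^2(\pi',\pi)\le(2/\gamma)\mathrm{KL}(\pi'\|\pi)$ for all $\pi'$. Centered 1-Lipschitz functions have sub-Gaussian norm $O(\gamma^{-1/2})$ (Bakry & Émery, 1985; Otto & Villani, 2000; Ledoux, 2001).
- **(F3)** The sub-exponential norm of a product is at most the product of the two sub-Gaussian norms (Vershynin, 2018).
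- **(F4)** Suppose $\psi$ is constant under each of two priors, with values $\Delta$ apart. If the data laws are within total variation $3/4$, the minimax risk is $\gtrsim\Delta^2$ (Le Cam's method).

### B.2 PROOFS OF LEMMAS 4.1–4.3

*Proof of Lemma 4.1.* Both decoders have image $\operatorname{supp}P_0$. Hence $\tilde g^{-1}\circ g$ is a continuous piecewise affine bijection preserving $\mathcal N(0,I)$. On a full-dimensional piece where it equals $A\mathbf z+b$, change of variables gives $\|A\mathbf z+b\|^2=\|\mathbf z\|^2+\text{const}$. So $A$ is orthogonal and $b=0$.

Two orthogonal maps that agree on a common facet are equal or differ by the reflection in that facet. A reflection would contradict injectivity. The pieces are connected through facets, so all the maps coincide. ∎

*Proof of Lemma 4.2.* The identities are invariant under orthogonal maps, so take $O=I$. Let $N_j=e_j(\boldsymbol\lambda_j+\beta_je_j)^\top$. Then
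$$\mu_j=\alpha_je_j,\qquad C_j=N_j+N_j^\top+N_jN_j^\top,\qquad\|C_j\|\le3\varepsilon .$$
The targets are distinct, so $dP_*/dP_0=\prod_j dP_j/dP_0$. With $V_j=I-(I+C_j)^{-1}$, this says
$$I+C=\Big(I-\sum_jV_j\Big)^{-1},\qquad\mu=(I+C)\sum_j(I+C_j)^{-1}\mu_j .$$
Expand the inverse as a Neumann series, which converges absolutely for small $\varepsilon_0$. Collect runs of equal letters using $\sum_{p\ge1}V_j^p=C_j$. This gives the formula for $C$, summed over all words. Moreover, $(I+C)(I+C_j)^{-1}$ equals $I$ plus the sum over words not ending in $j$. This gives the formula for $\mu$.

It remains to show that long words vanish. For $i\ne j$ we have $N_i^\top N_j=0$. So every nonzero term of $C_{j_1}\cdots C_{j_l}$ has the form
$$(N_{j_1}\cdots N_{j_p})(N_{j_l}N_{j_{l-1}}\cdots N_{j_q})^\top,\qquad q\in\{p,p+1\}.$$
Also $N_iN_j=0$ unless $j\to i$. Thus $j_p\to\dots\to j_1$ and $j_q\to\dots\to j_l$ are directed paths.

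If $q=p$, then $l\le2h-1$. If $q=p+1$, then $l\le2h$, and equality requires longest paths starting at $j_p\ne j_{p+1}$. In both cases $l\le L$. For the mean, $N_i^\top e_j=0$ forces every matrix factor to be an $N$, so $l\le h$. ∎

*Proof of Lemma 4.3.* Under $\mathcal N(\mu,I+C)$,
$$\sum_q\frac{\langle\mathbb EH_q,t^{\otimes q}\rangle}{q!}=\mathbb E\,e^{t^\top\mathbf w-\|t\|^2/2}=e^{t^\top\mu+t^\top Ct/2}.$$
Since $\|C\|<1$, the likelihood ratio lies in $L^2(P_0)$. Parseval's identity gives $\psi=\sum_q\langle A_q,\mathbb EH_q\rangle/q!$, and matching coefficients gives the stated series.

The summands of $T_r$ act on orthogonal subspaces and involve distinct $A_q$. We have $\sum_{q\ge1}\|A_q\|^2/q!=\operatorname{Var}_{P_0}y\le1$ and $(p+2s)!\le3^{p+2s}p!\,s!^2$. Therefore
$$\|T_r\|^2\le\max_{p+s=r}\frac{(p+2s)!}{(p!\,s!\,2^s)^2}\le\max_{p+s=r}3^p(9/4)^s\le4^r .$$
The same bound justifies rearranging the series. ∎

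### B.3 PROOF OF THE UPPER BOUNDS

Lemma 4.2 gives $\|\Theta\|\lesssim\varepsilon$. If $m<1$, Lemma 4.3 bounds the squared error by $O(\varepsilon^2)=O(\rho_1)$. So assume $m\ge1$. Then $1/n\le\rho\le2\varepsilon_0^2$, and for small $\varepsilon_0$ every batch contains at least two cells.

**Step 1 (A weak norm).** For a random tensor $X$, put
$$\|X\|_w^2=\sup_{\|A\|\le1}\mathbb E\langle A,X\rangle^2 .$$
This is the operator norm of its second-moment matrix. For independent $X,Y$, and a deterministic matrix $B$,
$$\|X\otimes Y\|_w=\|X\|_w\|Y\|_w,\qquad\|XBY\|_w\le\|B\|\,\|X\|_w\|Y\|_w .\tag{4}$$
The equality holds because second-moment matrices tensorize. The inequality follows from it, since $\langle A,XBY\rangle=\sum A_{ad}B_{bc}X_{ab}Y_{cd}$. Multiplication by a deterministic matrix of operator norm at most one does not increase $\|\cdot\|_w$.

**Step 2 (One group).** In a batch of size $b$, the Gaussian sample covariance satisfies
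$$\operatorname{Var}\langle A,\hat C_j\rangle\le\frac{2\|I+C_j\|_{\rm op}^2\|A\|^2}{b-1}.$$
Thus $\hat C_j-C_j$, and likewise $\hat\mu_j-\mu_j$, has squared weak norm at most $\tau=16/b\lesssim r/n$.

Expand the error of an estimated word into terms with $s\ge1$ error factors. These factors are independent. Between two consecutive ones stands a deterministic matrix $B$ with $\|B\|_{\rm op}\le1$, so $\|B\|^2\le D$. By (4), the term has squared weak norm at most $D^{s-1}\tau^s$. This is $\lesssim r^L\rho_s$, because $s\le L_0$.

If $L_0<L$, the omitted words have squared norm $\lesssim\varepsilon^{2(L_0+1)}=\rho_{L_0+1}$. Hence
$$\delta_r:=\|\hat\Theta^{r,i}-\Theta\|_w\lesssim r^{L/2}\sqrt\rho .\tag{5}$$

Now consider pairs. If $m<\sqrt D$, the unpaired rate is already $O(\rho_1+\rho_2)$, so let $m\ge\sqrt D$. Recall the form of the nonzero terms in Lemma 4.2. Since $(I-\Pi)N_j=0$ and $(I-\Pi)\mu_j=0$, the factor $I-\Pi$ can survive only between the two brackets. The discarded terms therefore have true value zero.

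In a retained term, at most one of the matrices $B$ equals $I-\Pi$. Every other one contains a factor $\Pi$, so it has $\|B\|^2\le d_\nu$. The squared weak norm is thus $\lesssim\tau+D\tau^2$, and (5) holds with $\rho=\rho_1+\rho_2$.

**Step 3 (The readout).** For small $\varepsilon_0$, we have $\|\Theta\|\le1/8$ and $\delta_r\le1/8$ for all $r\le R$. The groups are independent, so telescoping and (4) give
$$\Big\|\bigotimes_{i\le r}\hat\Theta^{r,i}-\Theta^{\otimes r}\Big\|_w\le r\,\delta_r\,4^{-(r-1)}.$$
By Lemma 4.3 and Minkowski's inequality,
$$\big(\mathbb E(\hat\psi-\psi)^2\big)^{1/2}\le\sum_{r\le R}2^r\,r\,\delta_r\,4^{-(r-1)}+\sum_{r>R}4^{-r}\lesssim\sqrt\rho .\qquad∎$$

### B.4 PROOF OF THE LOWER BOUNDS

We show that the risk is $\gtrsim\rho_l$ for each $l\le L$. Perturbations that are not mentioned have no effect.

For $l=1$, take $g$ to be the identity, $y=z_1$ and $\alpha_1=\pm\frac12\min\{\varepsilon,n^{-1/2}\}$, and apply (F4).

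Fix $l\ge2$ and a small constant $c_0$. If $D$ is bounded or $m\ge c_0D$, then $\rho_l\lesssim\rho_1$. If $m<D^{1-1/l}$, increase $n$ until this first fails. That cannot raise the risk, and it changes $\rho_l$ by at most a constant factor. So we may assume that $D$ is large and
$$D^{-1/l}\le\eta:=m/D\le c_0 .\tag{6}$$
We must prove the lower bound $D^{l-1}/n^l$.

**Step 1 (A hidden cascade).** We choose a forest of programs, with edges directed toward its roots, and two programs $a,b$ that have no incoming forest edge. Here $a$ is a target. Either $b=a$ or $b$ is a background program. All other nodes are targets, and edges between targets belong to $\mathcal G$. Let $t_i$ be the distance from $i$ to its root.

| $l$ | Forest | $(t_a,t_b)$ |
|---|---|---|
| $2$ | two targets $a,a'$, and $b\to a'$ | $(0,1)$ |
| $2r-1$, $2\le r\le h$ | a path $a=j_1\to\dots\to j_r$, with $b=a$ | $(r-1,r-1)$ |
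| $2r-2$, $3\le r\le h$ | the same path, and $b\to j_3$ | $(r-1,r-2)$ |
| $2h$, if $L=2h$ | longest paths from $a\ne a'$, and $b\to a'$ | $(h-1,h)$ |

Two longest paths can meet only at the same position along both. In the last row, we let them coincide after their first meeting. In every row, in-degrees are at most two, and
$$t_a+t_b=l-1,\qquad t_a,t_b\le l/2 .\tag{7}$$

Give each non-root program $i$ its own block $\mathbf w_i$ of $d=\lfloor d_\iota/d_\nu\rfloor\asymp D$ coordinates. Draw independent uniform unit vectors $v_i\in\mathbb R^d$, and set $z_i=v_i^\top\mathbf w_i$. The remaining directions of each block are background programs. A root has a one-dimensional block and $v_i=1$.

Let $o,o'$ be the roots of $a,b$, possibly equal. The decoder outputs $\mathbf w$ and one further gene,
$$y=\tfrac12|\mathbf w_o+\mathbf w_{o'}| .$$
The control law does not depend on $v$.

Put $\kappa=\varepsilon/2$. Each target $j$ with incoming forest edges is perturbed to
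$$z_j:=\kappa\sum_{i\to j}z_i+\xi_j ,$$
where the sum is over those edges. Let $X$ denote all cells from these perturbations.

For a sign $\sigma=\pm1$, the perturbation of $a$ gives $\mathbf w$ mean zero and covariance
$$I+\sigma\theta(v_av_b^\top+v_bv_a^\top),\qquad\theta^2=\frac{c_1}{n\eta^{l-1}},\tag{8}$$
with $c_1$ small and the vectors padded by zeros. Let $Y$ denote its cells. If $b\ne a$, this is (1) with weight $\sigma\theta$ and noise variance $1-\theta^2$. If $b=a$, it is (1) with noise variance $1+2\sigma\theta$. By (6), $\theta^2\le c_1\varepsilon^2$, so Asm. 3.1 holds.

Under $P_*$, the sum $z_o+z_{o'}$ is a centered Gaussian whose variance is of order one and does not depend on $v$. Its coefficients on $z_a$ and $z_b$ are at least $\kappa^{t_a}$ and $\kappa^{t_b}$. Flipping $\sigma$ therefore changes that variance by at least $4\theta\kappa^{l-1}$. The two values of $\psi$ differ by $\Delta$, where
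$$\Delta^2\gtrsim\theta^2\varepsilon^{2(l-1)}\asymp D^{l-1}/n^l .$$
By (F4), it remains to show that $(X,Y)$ cannot reliably reveal $\sigma$.

**Step 2 (The posterior has positive curvature).** For a perturbation $j$ contributing to $X$, stack the vectors $v_i$ of its parents into $u_j$. Stack their blocks into $\mathbf w_{\rm in}$. Summing over its cells, put
$$K_j=\sum\mathbf w_j\mathbf w_{\rm in}^\top,\qquad S_j=\sum\mathbf w_{\rm in}\mathbf w_{\rm in}^\top .$$
The posterior of $v$ has density proportional to $e^\Lambda$ on a product of spheres, where
$$\Lambda(v)=\sum_j\Big(\kappa\,v_j^\top K_ju_j-\frac{\kappa^2}{2}u_j^\top S_ju_j\Big).$$

We have $S_j=U^\top U$ and $K_j=\Xi^\top U+\kappa v_ju_j^\top S_j$. Here $U,\Xi$ are independent standard Gaussian matrices with $n$ rows and at most $2d$ columns. Apply (F1) to $U$, and to $\Xi^\top$ restricted to the column space of $U$. Outside an event of probability $p_0\lesssim e^{-d}$, every $j$ satisfies
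$$\kappa\|K_j\|_{\rm op}+\kappa^2\|S_j\|_{\rm op}\lesssim\varepsilon\sqrt{d(n+d)}+\varepsilon^2(n+d)\lesssim d\sqrt{c_0+\varepsilon_0^2}.\tag{9}$$

The Riemannian Hessian of $\Lambda$ is bounded by its Euclidean Hessian and gradient, hence by a constant times (9). The Ricci curvature is $d-2$. For small $c_0$ and $\varepsilon_0$, (F2) therefore applies with $\gamma=d/2$.

The same holds if we condition on only some of the perturbations, or give a root the direction $-1$. The transport inequality also passes to the marginal of any $v_i$. To see this, extend a competing marginal by the posterior's conditional law, which preserves KL, and then project. From now on $W_2$ uses Euclidean distance, so $W_2^2\le4$.

**Step 3 (Information decays along the cascade).** We claim that
$$\mathbb E\,\big\|\mathbb E[v_i\mid X]\big\|^2\lesssim\eta^{t_i}.\tag{10}$$
This is trivial for a root. Otherwise let $i=i_t\to\dots\to i_0$ be the path to the root.

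Let $\mathbb P^\pm$ be the joint law of $(v,X)$ when $v_{i_0}=\pm1$. Negating all vectors in this tree leaves the likelihood unchanged. So $X$ has the same law under $\mathbb P^+$ and $\mathbb P^-$, and the two posterior means of $v_i$ are opposite.

Let $X_s$ be $X$ without the perturbations of $i_s$ and of its forest ancestors. Define
$$J_s=\mathrm{KL}\big(\mathbb P^+_{X_s,v_{i_s}}\,\big\|\,\mathbb P^-_{X_s,v_{i_s}}\big),\qquad\omega_s=\mathbb E\,W_2^2\big(\mathbb P^+_{v_{i_s}\mid X_s},\mathbb P^-_{v_{i_s}\mid X_s}\big).$$
Then $\omega_0=4$. For $s\ge1$, the chain rule shows that $J_s$ is the expected KL divergence between these two posteriors. Step 2 gives
$$\omega_s\le4J_s/d+4p_0 .\tag{11}$$

Given $(X_s,v_{i_s})$, generate the vectors of the ancestors of $i_s$, and then the cells in $X_{s+1}$ that are not in $X_s$. This channel depends only on $v_{i_s}$, and is the same under both laws. Its input affects only the $n$ cells perturbed at $i_s$, through a Gaussian conditional mean. For inputs $v,v'$, the KL divergence between its outputs is therefore
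$$\tfrac12n\kappa^2\|u_{i_s}\|^2\|v-v'\|^2\le\tfrac m4\|v-v'\|^2 .$$
Couple the two posteriors optimally. Joint convexity of KL and data processing give
$$J_{s+1}\le\tfrac m4\,\omega_s .\tag{12}$$

Thus $J_1\le m$ and $J_{s+1}\le(m/d)J_s+mp_0$. Since $p_0\lesssim1/D\le\eta^l$, we obtain $J_t\lesssim m\eta^{t-1}$.

Replacing $X_t$ by $X$ does not change $J_t$, because the remaining cells have the same conditional law under both signs. Apply Step 2 once more. Since $W_2$ bounds the distance between means,
$$4\,\mathbb E\|\mathbb E[v_i\mid X]\|^2\le4J_t/d+4p_0\lesssim\eta^t .$$
This proves (10).

**Step 4 (The sign is hidden).** By (10) and Markov's inequality, with probability at least $1/2$ the data $X$ satisfy (9) and $\|\mathbb E[v_i\mid X]\|^2\lesssim\eta^{t_i}$ for $i=a,b$. Fix such an $X$.

Let $v,\tilde v$ be independent posterior draws, and put $Q_i=v_i^\top\tilde v_i$. Then $Q_i$ has mean $\|\mathbb E[v_i\mid X]\|^2$. By (F2), its centered version has sub-Gaussian norm $O(D^{-1/2})$. By (6) and (7), $D^{-1/2}\le\eta^{t_i}$, so $Q_i$ has sub-Gaussian norm $O(\eta^{t_i})$. By (F3), $Q_aQ_b$ has sub-exponential norm $O(\eta^{l-1})$.

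The likelihood ratios of $\mathcal N(0,I+A)$ and $\mathcal N(0,I+\tilde A)$ have inner product $\det(I-A\tilde A)^{-1/2}$ under $\mathcal N(0,I)$. For the covariances (8), this equals
$$(1-\theta^2Q_aQ_b)^{-1}\ \text{ if }a\ne b,\qquad(1-4\theta^2Q_a^2)^{-1/2}\ \text{ if }a=b .$$
Both are at most $e^{4\theta^2|Q_aQ_b|}$. Since $n\theta^2\eta^{l-1}=c_1$, a small enough $c_1$ gives
$$1+\chi^2\big(\mathbb P_{Y\mid X,\sigma}\,\big\|\,\mathcal N(0,I)^{\otimes n}\big)\le\mathbb E\,e^{4n\theta^2|Q_aQ_b|}\le5/4 .$$

Each conditional law of $Y$ is then within total variation $1/4$ of the same reference law. The law of $X$ does not depend on $\sigma$, so the two laws of $(X,Y)$ are within total variation $3/4$. This proves Thm. 3.1.

**Step 5 (Known decoder).** For $l=1$ the decoder is fixed. For $l=2$ the only hidden vector is $v_b$, which lies in the background. It can be absorbed into the weights $\boldsymbol\lambda_j$, so the decoder is again fixed. With a known decoder, control partners can be simulated. Hence $\mathcal R_{\rm pair}\ge\mathcal R_{\rm dec}\gtrsim\rho_1+\rho_2$, which proves Thm. 3.2. ∎

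### B.5 REMAINING PROOFS

*The additive baseline.* Lemma 4.2 gives $\Theta=\sum_j(\mu_j,C_j)+O(\varepsilon^2)$. Apply Lemma 4.3 to the combination and to each single perturbation. The linear terms cancel, so $|\psi-\psi_{\rm add}|\lesssim\varepsilon^2$. Conversely, give targets 1 and 2 weight $\varepsilon$ on the same background coordinate, and take $y=z_1z_2$. Then $\psi=\varepsilon^2$ and $\psi_{\rm add}=0$. ∎

*Proof of Cor. 3.4.* Let $N_j$ be the sum of the matrices from Lemma 4.2 over the targets of perturbation $j$. These targets are non-adjacent, so $C_j=N_j+N_j^\top+N_jN_j^\top$ still holds, with norm $O(\varepsilon)$. Disjointness gives $N_i^\top N_j=0$ for $i\ne j$. A nonzero product of $p$ matrices $N_j$ along a word still requires a directed path with $p$ nodes. Lemma 4.2 and the upper bounds follow with the stated $L$.

For the lower bounds we need only $l\in\{1,2,L\}$. In the first and last rows of the table, choose $a,a'$ from different perturbations. Two changed mechanisms then involve a common block only if they belong to different perturbations. Each cell splits into independent pieces, one per changed mechanism, so the experiment is that of App. B.4. The bounds $\rho_1,\rho_2,\rho_L$ give all the stated thresholds. ∎

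*Proof of Prop. 5.1.* Let $g$ be the identity and let $v$ be a uniform unit vector in $\mathbb R^{d_\iota}$. Perturbation 1 sets $z_1:=\varepsilon v^\top\mathbf z_\iota+\xi_1$. For the readout $y=z_1\,v^\top\mathbf z_\iota$, we have $\psi=\varepsilon$.

The mutual information between $v$ and the data is at most $n\,\mathrm{KL}(P_1\|P_0)=m/2$. For a fixed unit vector $u$, comparison with Gaussian moments gives $\mathbb Ee^{d_\iota(u^\top v)^2/4}\le\sqrt2$. By the Donsker–Varadhan inequality, every data-dependent unit vector $\hat u$ satisfies
$$\mathbb E(\hat u^\top v)^2\le(2m+2)/d_\iota .\tag{13}$$

By Lemmas 4.1 and 4.2, the selected model predicts $\mathcal N(\hat\mu,I+\hat C)$ with $\|\hat\mu\|+\|\hat C\|\lesssim\varepsilon$. Its answer is $e_1^\top(\hat C+\hat\mu\hat\mu^\top)v$. By (13), its expected absolute value is $O(\varepsilon\sqrt{(m+1)/d_\iota})$, which is at most $\varepsilon/2$ for small $c$. The squared error, averaged over $v$, is thus at least $\varepsilon^2/4$. ∎

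The same argument applies to an unpaired screen with $\beta_1=\varepsilon$ and a target direction uniform in $\mathbb R^D$. The mutual information is then at most $m$. So no estimate correlates with the target direction when $m=o(D)$, as stated in Remark 2.

*Proof of Prop. 5.2.* Let perturbations 1 and 2 shift their targets by $\varepsilon$. Let $g$ rotate $(z_1,z_2)$ by a smooth angle $\varphi(z_{\iota,1})$, multiply the second output by $\sigma=\pm1$, and fix all other coordinates. This diffeomorphism preserves $\mathcal N(0,I)$. Take $y$ to be the product of the two outputs, so that $\psi=\sigma\varepsilon^2\,\mathbb E\cos2\varphi$.

Cut the line into $M$ intervals of equal Gaussian mass. On each, let $\varphi$ take an independent uniform value in $\{0,\pi\}$, except on transition zones of total mass $1/M$. Then $\psi=\sigma\varepsilon^2(1-O(1/M))$.

As $M\to\infty$, with probability tending to one the $2n$ shifted cells occupy distinct intervals and avoid the transition zones. On that event, each shift carries an independent uniform sign, so the data law does not depend on $\sigma$. Control partners have standard Gaussian responsive coordinates whatever $\varphi$ and $\sigma$ are. Letting $M\to\infty$ gives risk at least $\varepsilon^4$. ∎
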